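# The Complexity of Classification Regions under Robust Counterfactual Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The answers of a linear classifier to a set of queries determine its decision on further points, which form the classification regions. Otto, Kurtz, den Hertog and Birbil (2026) gave compact conic formulations of these regions for factual and counterfactual queries. For robust counterfactuals they obtained exact formulations only in special cases. We show how far their results can be extended.

Let $M$ be the number of worst-case perturbations needed to cover all weight vectors compatible with the direction of one counterfactual. If both norms have conic quadratic formulations of polynomial size, then so do the regions, up to a factor $M$. This is nearly optimal for every distance norm and every polyhedral robustness set. If the set has a linear description with $s$ variables, then after adding $O_\epsilon(s^2)$ features that leave $M$ unchanged, two robust counterfactuals and $O_\epsilon(s^2)$ labelled points can force $\Omega_\epsilon(M^{1-\epsilon})$ conic quadratic constraints. For semialgebraic norms with $M=\infty$, adding $O(k^2)$ features can force $2^{\Omega(k)}$ constraints.

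Without added features, we classify all pairs of $\ell_q$-norms in dimension $p$. Either $M\le p$, or the regions can need $2^{\Omega(\sqrt p)}$ constraints and, for rational or infinite exponents, membership is coNP-hard.

## 1 Introduction

A counterfactual explanation tells a user the smallest change that would reverse the decision of a classifier. A robust counterfactual must also survive small perturbations (Maragno et al., 2024). Both leak information about the model. An observer with too few explanations to recover the parameters may still be able to deduce many decisions, and the model owner would like to know which ones.

Most work on this leakage counts queries. Lowd and Meek (2005) extract linear classifiers from labels. Aïvodji et al. (2020), Dissanayake and Dutta (2024) and Khouna et al. (2025) use counterfactuals against other model classes. Otto et al. (2026) also study the *classification regions*: the points whose label follows from a given set of answers. They describe these regions by small linear or conic programs for factual and counterfactual queries. For robust counterfactuals, the consistent parameters satisfy nonconvex equations and their duality argument fails. They give a tractable relaxation and treat special cases, but prove no lower bound. Known hardness results for explanations, such as those of Artelt et al. (2026), concern computing a counterfactual of a known model.

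The closest results come from optimization. Maximizing an $\ell_q$-norm over a polytope is NP-hard for finite $q$ (Mangasarian and Shiau, 1986; Bodlaender et al., 1990), as is quadratic programming with one negative eigenvalue (Pardalos and Vavasis, 1991; Matsui, 1996). The correlation polytope has no small linear formulation (Fiorini et al., 2015; Kaibel and Weltge, 2015) and no small conic quadratic one (Fawzi and Parrilo, 2013). Conforti et al. (2017) show that the disjunctive formulation of Balas (1998) uses an optimal order of additional variables. These results exhibit particular hard functions or polytopes.

In this work, the two norms are prescribed, and only the query results may be chosen. We ask how large an exact description of the regions must then be. Our contributions are as follows.

1. We define a scenario number $M$ and formulate the exact regions with $M$ convex blocks. This covers the tractable cases of Otto et al. and gives new ones.
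2. For every distance norm and every polyhedral robustness set, we prove an unconditional worst-case lower bound of order $M^{1-\epsilon}$ on the formulation size. We also give a corresponding reduction from satisfiability, and an exponential bound for semialgebraic norms with $M=\infty$. These results use added features that leave $M$ unchanged.
3. Without added features, we classify all pairs of $\ell_q$-norms and treat budgeted robustness sets. We also show that the constant in Corollary 24(i) of Otto et al. cannot be improved in polynomial time unless P = NP, for any rational or infinite $q>1$.

## 2 Preliminaries

The classifier labels $x\in\mathbb R^p$ with $1$ (*'Yes'*) if $a^\top x\ge b$, and with $-1$ (*'No'*) otherwise. Distances are measured in a norm $N_1$, and the robustness set is $\mathcal S=\{w:\|w\|_{N_2}\le\rho\}$ with $\rho>0$. A robust counterfactual (RCF) of $x$ is a nearest point $z$ such that $z+\mathcal S$ lies in the closed half-space of the other label. We keep the setting of Otto et al.

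- **(A1)** The data space is $\mathbb R^p$ and $a\ne0$. We scale the parameters so that the dual norm satisfies $\|a\|_{N_1}^*=1$.
- **(A2)** Both norms and $\rho$ are known. An RCF query may return any optimal solution.

We write $e^i$ for the unit vectors and $[m]=\{1,\dots,m\}$. For $\|v\|_{N_1}=1$, put
$$g(a)=\max_{w\in\mathcal S}a^\top w=\rho\|a\|_{N_2}^*,\qquad F(v)=\{a:\|a\|_{N_1}^*\le1,\ a^\top v=1\}.$$

**Definition 1 (Transcript).** A transcript consists of $n$ points $x^{(i)}$ with labels $y_i$, and RCFs $z^{(j)}$ for a nonempty set $J\subseteq[n]$, all produced by one classifier. The *direction* of the $j$-th RCF is $v^{(j)}=y_j(x^{(j)}-z^{(j)})/\|x^{(j)}-z^{(j)}\|_{N_1}$.

An RCF is a nearest point of the half-space $\{z:y_j(b-a^\top z)\ge g(a)\}$. The uncertainty set $\mathcal U$ of consistent parameters $(a,b)$ is therefore given by
$$y_i(a^\top x^{(i)}-b)\ge0\quad(i\in[n]),\qquad a\in F(v^{(j)}),\quad y_j(b-a^\top z^{(j)})=g(a)\quad(j\in J).\tag{1}$$
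This is the exact set in Section 5.2 of Otto et al., with directions oriented by the labels. As there, all inequalities are closed. The classification regions are
$$\mathcal X_{\rm Yes}=\{x:a^\top x\ge b\ \ \forall(a,b)\in\mathcal U\},\qquad \mathcal X_{\rm No}=\{x:a^\top x\le b\ \ \forall(a,b)\in\mathcal U\}.$$

**Definition 2 (Formulation).** A formulation of a set describes it as a projection of the solutions of linear equations and $r$ second-order cone constraints of arbitrary dimensions. A linear inequality counts as one such constraint. The *size* of the set is the least possible $r$, or $\infty$ if there is none.

**Definition 3 (Scenario Number).** The scenario number $M(v)$ is the least $M$ for which there are $w^1,\dots,w^M\in\mathcal S$ with $g(a)=\max_l a^\top w^l$ for all $a\in F(v)$. If there is no such family, $M(v)=\infty$.

Table 1 summarizes the results. All proofs are in Appendix A.

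| $N_1$ | Robustness set | Added features | Worst-case size | Result |
|---|---|---|---|---|
| dual ball of size $s_1$ | epigraph of $g$ of size $s_2$ | none | $\le M(n+s_1+s_2+1)$ | Theorem 4 |
| any | polytope, $s$ variables | $O_\epsilon(s^2)$ | $\Omega_\epsilon(M^{1-\epsilon})$ | Theorem 11 |
| semialgebraic | semialgebraic, $M=\infty$ | $O(k^2)$ | $\ge3^k/16$ | Theorem 13 |
| $\ell_1$ | $\ell_q$-ball, $1<q\le\infty$ | none | $2^{\Omega(\sqrt p)}$ | Theorem 15 |
| $\ell_\infty$ | $\ell_q$-ball, $1<q<\infty$ | none | $2^{\Omega(\sqrt p)}$ | Theorem 15 |
| $\ell_1$ | fixed budget $\Gamma$ | none | $\Omega_\epsilon(p^{\Gamma-1-\epsilon})$ | Theorem 17 |

*Table 1: Size of the exact classification regions.*

## 3 Tractable Classification Regions

Once the worst-case perturbation is fixed, system (1) is convex. We can therefore enumerate the scenarios, in the manner of Balas (1998).

**Theorem 4.** Let the dual unit ball of $N_1$ have size $s_1$, and let the epigraph of $g$ have size $s_2$. Consider a transcript with $n$ points that contains an RCF with direction $v$, where $M=M(v)<\infty$. Then both regions have size at most $M(n+s_1+s_2+1)$. Given the scenarios, membership can be decided by $M$ convex programs. These are linear programs if the two formulations are linear.

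**Example 5.** If $N_1$ is differentiable at $v$, then $F(v)$ is a point and $M=1$. If $N_1=N_2$, then $w^1=\rho v$ gives $M=1$. These are the special cases of Otto et al. A new case is $N_1=\ell_\infty$, $N_2=\ell_1$, where the scenarios $\rho\operatorname{sgn}(v_i)e^i$ give $M\le p$. Exchanging these two norms gives $M(e^1)=2^{p-1}$.

**Remark 6.** If all labels are *'No'*, then $\mathcal X_{\rm Yes}$ has size at most $n+s_1+s_2+1$, whatever $M$ is. To see this, replace $g(a)$ in (1) by a single variable $t\ge g(a)$. The resulting convex set contains $\mathcal U$. For each of its points, $(a,b+t-g(a))$ belongs to $\mathcal U$ and has an intercept at least $b$. Hence both sets give the same *'Yes'* region, and Lemma 18(i) applies.

## 4 Lower Bounds for Arbitrary Norms

We first show that a transcript can impose any linear constraints together with one equation in $g$.

**Lemma 7.** Let $\|v\|_{N_1}=1$ and $z\in\mathbb R^p$, and let $P$ be a polyhedron defined by $n$ inequalities. Suppose that
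$$W=\{a\in F(v)\cap P:\ g(a)=a^\top z\}$$
is nonempty. Then there is a transcript with $n+2$ points and two RCFs, both with direction $v$, such that $\mathcal U=W\times\{0\}$. In particular,
$$\mathcal X_{\rm Yes}=-\mathcal X_{\rm No}=\{x:a^\top x\ge0\ \ \forall a\in W\}.$$

Next we need a criterion for large size. Fix integers $k,\ell\ge1$ and put $Q=2^\ell$. For a word $\zeta\in[Q]^k$, let $\chi(\zeta)\in\{0,1\}^{Qk}$ have a one in position $(i,j)$ exactly when $\zeta_i=j$. The correlation polytope is $\mathrm{COR}=\operatorname{conv}\{\chi\chi^\top:\chi\in\{0,1\}^{Qk}\}$.

**Lemma 8.** There is $\eta=\eta(k,\ell)>0$ with the following property. Let $W$ be as in Lemma 7, let $\mathcal Z\subseteq[Q]^k$, and let $Y$ be an affine map such that

(i) for every $a\in W$, the matrix $Y(a)$ is within entrywise distance $\eta$ of $\mathrm{COR}$;

(ii) $\chi(\zeta)\chi(\zeta)^\top\in Y(W)$ for every $\zeta\in\mathcal Z$.

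Then both regions have size at least $|\mathcal Z|/\big(16(6\ell)^k\big)$.

The proof uses the unique disjointness matrix of Fiorini et al. The bounds of Kaibel and Weltge and of Fawzi and Parrilo would give only a fixed power of $M$ below one. We therefore count in a lopsided submatrix, in the spirit of lopsided disjointness (Pătraşcu, 2011).

For a prescribed pair of norms, we need room to store auxiliary variables.

**Definition 9 (Spare Features).** Fix $\theta\ge\max_{a\ne0}\|a\|_{N_1}^*/\|a\|_{N_2}^*$. Adding $\kappa$ spare features means passing to $\mathbb R^{p+\kappa}$ with the norms $\|x\|_{N_1}+\|x'\|_1$ and $\|x\|_{N_2}+\theta\|x'\|_1$, and with the direction $(v,0)$.

The new dual norms are $\max\{\|a\|_{N_1}^*,\|c\|_\infty\}$ and $\max\{\|a\|_{N_2}^*,\|c\|_\infty/\theta\}$. The new face is thus $F(v)\times[-1,1]^\kappa$, and on it the new function $g$ equals $g(a)$. So the scenario number is unchanged.

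Consider a linear system in variables $(a,t,c)$, where $t$ is a scalar. Call a solution *admissible* if $a\in F(v)$ and $t=g(a)$. Store $(t,c)/R$ in the weights of spare features and apply Lemma 7 with $z=Re^{p+1}$. Up to this scaling, we obtain
$$W=\{\text{admissible solutions with }\|(t,c)\|_\infty\le R\}.\tag{2}$$

### 4.1 Polyhedral Robustness Sets

A *linear description with $s$ variables* has the form $\mathcal S=\{G\lambda:E\lambda=f,\ \lambda\in\mathbb R^s_{\ge0}\}$. We may assume that $E$ has at most $s$ rows, and $s\ge p$ since $\mathcal S$ is full-dimensional.

The main step is the following lemma. Without any assumption on how the scenarios are arranged, the single equation $t=g(a)$ produces binary variables that distinguish all of them.

**Lemma 10.** Let $N_1$ be any norm, and let $\mathcal S$ have a linear description with $s$ variables. There is a linear system with $O(ps)$ variables and inequalities, in $a$, $t$, $\xi\in\mathbb R^s$ and further variables, such that $\xi\in\{0,1\}^s$ in every admissible solution, and at least $M(v)$ different vectors $\xi$ occur.

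Binary variables are commonly used to enforce complementary slackness (Fortuny-Amat and McCarl, 1981). The lemma uses this connection in reverse. We then hash the vectors $\xi$, as Valiant and Vazirani (1986) hash satisfying assignments, and apply Lemma 8.

**Theorem 11.** For every $\epsilon>0$ there are $c,C>0$ such that the following holds. Let $N_1$ be any norm, let $\mathcal S$ have a linear description with $s$ variables, and let $\|v\|_{N_1}=1$. After adding at most $Cs^2$ spare features, there is a transcript with at most $Cs^2$ points and two RCFs, both with direction $(v,0)$, for which both regions have size at least $c\,M(v)^{1-\epsilon}$.

Theorems 4 and 11 give a dichotomy for any family of directions and of norm pairs with linear descriptions of polynomial size. When spare features are allowed, all transcripts with these directions have regions of polynomial size if and only if $M$ is polynomially bounded. There is a corresponding statement for running time.

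**Theorem 12.** There is a randomized polynomial-time algorithm with the following behaviour. It receives rational linear descriptions of $\mathcal S$ and of the unit ball of $N_1$, a rational unit vector $v$, and a CNF formula with $m\le\log_2M(v)$ variables. It adds spare features and outputs a transcript with direction $(v,0)$ and a point $x$. If the formula is unsatisfiable, then $x\in\mathcal X_{\rm Yes}$. Otherwise $x\notin\mathcal X_{\rm Yes}$ with probability at least $1/2$.

Suppose that, for each $m$, a family contains a member constructible in time $2^{o(m)}$ with $2^m\le M\le2^{m+o(m)}$. An example is $N_1=\ell_1$, $N_2=\ell_\infty$. A membership test for this family with spare features, running in time $M^{1-\epsilon}$ times a polynomial, would then refute the randomized Strong Exponential Time Hypothesis.

### 4.2 Curved Robustness Sets

Every norm with a conic quadratic or semidefinite formulation is semialgebraic. For such norms, an infinite scenario number means that $g$ is curved along some segment of $F(v)$. One such segment is enough.

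**Theorem 13.** Let $N_1$ and $N_2$ be semialgebraic, and let $M(v)=\infty$. For every $k\ge1$, after adding $O(k^2)$ spare features, there is a transcript with $O(k^2+p)$ points and two RCFs, both with direction $(v,0)$, for which both regions have size at least $3^k/16$.

**Remark 14.** The spare features cannot simply be omitted. For $p=2$, $N_1=\ell_1$ and $N_2=\ell_2$, we have $M(e^1)=\infty$. For a transcript with direction $e^1$, however, $\mathcal U$ is a union of $O(n)$ arcs or points of a hyperbola. Each has a convex hull of constant size, so the regions have size $O(n)$ by Lemma 18(i).

## 5 Lower Bounds for Standard Norms

For the norms most often used, no spare features are needed.

### 5.1 The $\ell_q$-Norms

**Theorem 15.** Let $N_2=\ell_q$. Suppose that either $N_1=\ell_1$ and $1<q\le\infty$, or $N_1=\ell_\infty$ and $1<q<\infty$.

(i) There are transcripts in $\mathbb R^p$ with $O(p)$ points and two RCFs for which both regions have size $2^{\Omega(\sqrt p)}$.

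(ii) For fixed rational $\rho$ and fixed rational or infinite $q$, membership in either region is coNP-hard, even for transcripts with two RCFs.

For every other pair of $\ell_q$-norms, $M(v)\le p$ for all $v$.

Now let $N_1=\ell_1$ and $N_2=\ell_q$, and let $z$ be an RCF of a *'No'* point, with direction $v$. Corollary 24(i) of Otto et al. certifies $z-dv$ as *'No'* when $d\ge\rho p^{1-1/q}$, using only this one query. By (1), $a^\top(z-dv)-b=g(a)-d$ on $\mathcal U$. The best threshold given the whole transcript is therefore
$$d^*=\max_{(a,b)\in\mathcal U}g(a)\in[\rho,\ \rho p^{1-1/q}].$$

**Theorem 16.** Let $N_1=\ell_1$ and $N_2=\ell_q$, with fixed rational $\rho$ and fixed rational or infinite $q>1$. It is NP-hard to distinguish the following two cases:

(a) $d^*=\rho$, and the transcript determines the classifier uniquely;

(b) $d^*=\rho p^{1-1/q}$.

These are the two ends of the possible range. Unless P = NP, no sound polynomial-time method can guarantee any improvement on the constant of Otto et al., even on transcripts that determine the whole model.

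### 5.2 Budgeted Robustness Sets

The budgeted set of Bertsimas and Sim (2004) is $\mathcal S=\{w:\|w\|_\infty\le\rho,\ \|w\|_1\le\Gamma\rho\}$.

**Theorem 17.** Let $N_1=\ell_1$, and let $\mathcal S$ be budgeted with a fixed integer $\Gamma\ge2$. The regions of every transcript have size $O(p^{\Gamma-1}(n+p))$. For every fixed $\epsilon>0$, there are transcripts with $O(p)$ points and two RCFs for which both regions have size $\Omega(p^{\Gamma-1-\epsilon})$.

## 6 Conclusion

For polyhedral norms with small linear descriptions, and with spare features allowed, enumerating worst-case perturbations is a nearly optimal way to describe what robust counterfactuals reveal. Among the $\ell_q$-norms, the special cases of Otto et al. extend to exactly one further pair, $N_1=\ell_\infty$ and $N_2=\ell_1$. For all remaining pairs, no compact exact conic quadratic formulation exists in the worst case.

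The lower bounds use constructed transcripts, in which labelled points may lie on the decision boundary. They make no claim about random data or about an attacker who chooses the queries. The size bounds do not cover semidefinite formulations. Theorem 11 also requires a small linear description of $\mathcal S$ to be informative, so it leaves open polytopes that have only a small conic description.

## A Proofs

### A.1 Formulations

An *atom* is a finite matrix $(U_i^\top V_j)_{ij}$ in which all $U_i$ and $V_j$ lie in one second-order cone. The half-line counts as the one-dimensional cone. Atoms are nonnegative. The next lemma is the factorization argument of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 18.** Let $C\ne\emptyset$ have size $r<\infty$.

(i) The set of affine functions that are nonnegative on $C$ has size at most $r+1$.

(ii) For finitely many points $x_i\in C$ and such functions $\alpha_j$, the matrix $(\alpha_j(x_i))_{ij}$ is a sum of at most $r+1$ atoms.

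*Proof.* Write the formulation as $(x,y)\in\mathcal A$ and $\Lambda_h(x,y)\in K_h$ for $h\in[r]$. Here $\mathcal A$ is an affine space, the maps $\Lambda_h$ are affine, and the $K_h$ are second-order cones.

Suppose that some $\Lambda_h$ never reaches the interior of $K_h$ on the feasible set. Its image is then a convex subset of the boundary, so it lies in one ray. Replace that constraint by linear equations and one linear inequality, or by equations alone if the image is $\{0\}$. After these replacements, an average of feasible points is strictly feasible.

Conic duality under strict feasibility (Ben-Tal and Nemirovski, 2001) now shows that $\alpha\ge0$ on $C$ if and only if
$$\alpha(x)=\beta+\sum_hV_h^\top\Lambda_h(x,y)\quad\text{for all }(x,y)\in\mathcal A$$
for some $\beta\ge0$ and $V_h\in K_h$. This identity is a system of linear equations in $(\alpha,\beta,V)$, which proves (i). Evaluating it at feasible lifts of the points $x_i$ proves (ii). ∎

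**Lemma 19.**

(i) Among matrices of a fixed shape, the sums of $r$ atoms form a closed set.

(ii) For every set $T$ of positive entries of an atom, some submatrix with only positive entries contains at least $|T|/4$ members of $T$.

*Proof.* (i) Bounded sums of nonnegative matrices have bounded summands. It thus suffices to show that atoms form a closed set. Projecting onto the span of $e^1$ and the $U_i$, we may assume that the cone has dimension at most one more than the number of rows.

We may also assume $\sum_iU_i=e^1$. If this sum is interior to the cone, apply an automorphism of the cone to the $U_i$ and its inverse transpose to the $V_j$. Otherwise all $U_i$ lie on one ray, the atom has rank at most one, and it can be written using multiples of $e^1$.

The first coordinate of each $U_i$ is now at most one, and that of $V_j$ is the $j$-th column sum. Bounded atoms therefore have bounded factors, and closedness follows by compactness.

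(ii) Discard rows and columns whose vector is zero. Two nonzero vectors of the cone are orthogonal exactly when they are positive multiples of $(1,u)$ and $(1,-u)$ with $\|u\|_2=1$. Give the colour $u$ to rows of the first form and to columns of the second form. Give every interior vector its own colour. An entry is then positive exactly when its row and column have different colours.

As in the standard randomized test for equality, split the colours into two classes at random. Keep the rows of the first class and the columns of the second. Every kept entry is positive, and each member of $T$ is kept with probability $1/4$. ∎

*Proof of Theorem 4.* Let $\mathcal U_l$ be defined by (1) with $g(a)$ replaced by $a^\top w^l$, and with the extra constraint $g(a)\le a^\top w^l$. Since $w^l\in\mathcal S$, this constraint forces equality. Hence $\mathcal U=\bigcup_l\mathcal U_l$.

Each $\mathcal U_l$ has size at most $n+s_1+s_2$, because all RCFs share the constraint $\|a\|_{N_1}^*\le1$. A point $x$ is in $\mathcal X_{\rm Yes}$ exactly when $(a,b)\mapsto a^\top x-b$ is nonnegative on every nonempty $\mathcal U_l$. Apply Lemma 18(i) to each of these sets and concatenate the formulations. The proof for $\mathcal X_{\rm No}$ is the same. ∎

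### A.2 Transcripts and Size

*Proof of Lemma 7.* Choose $L>\max_{F(v)}g$. Take the point $z-Lv$ with label *'No'* and RCF $z$. Take the point $-z+Lv$ with label *'Yes'* and RCF $-z$. Both directions equal $v$.

The equations in (1) read $a^\top z-b=g(a)$ and $a^\top z+b=g(a)$. They are equivalent to $b=0$ and $g(a)=a^\top z$. Both labels then hold strictly, because $g(a)<L$.

For each inequality $c^\top a\ge\gamma$ of $P$, add the point $c-\gamma v$ with label *'Yes'*. Since $a^\top v=1$, its label imposes exactly this inequality. Any classifier in $W\times\{0\}$ can produce the transcript. ∎

*Proof of Lemma 8.* Let $A=(A_1,\dots,A_k)$ range over all tuples of subsets of $[Q]$. Let $\nu(\zeta,A)$ count the indices $i$ with $\zeta_i\notin A_i$, and call $(\zeta,A)$ *good* if $\nu=0$. Define
$$D_{\zeta,A}=(1-\nu(\zeta,A))^2\qquad(\zeta\in\mathcal Z).$$

*Step 1: a rectangle $X\times\mathcal B$ containing no pair with $\nu=1$ has at most $2\cdot2^{Qk}(3\ell)^k$ good pairs.* For any $\zeta$ and $A$, define
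$$X_i=\{\zeta'_i:\ \zeta'\in X,\ \ \zeta'_h=\zeta_h\text{ for }h<i,\ \ \zeta'_h\in A_h\text{ for }h>i\}.$$
This set depends only on $\zeta_1,\dots,\zeta_{i-1}$ and $A_{i+1},\dots,A_k$. A good pair in the rectangle satisfies $\zeta_i\in X_i\subseteq A_i$ for all $i$. Indeed, an element of $X_i\setminus A_i$ would give a word $\zeta'\in X$ with $\nu(\zeta',A)=1$.

First count the good pairs in the rectangle with $\sum_i|X_i|\le k\ell$. Given $A$, the word $\zeta$ can be decoded from left to right from the ranks of $\zeta_i$ in $X_i$. These ranks are positive integers with sum at most $k\ell$, so there are at most $\binom{k\ell}{k}\le(3\ell)^k$ choices. This gives at most $2^{Qk}(3\ell)^k$ pairs.

For the remaining good pairs, fix $\zeta$ and choose $A$ uniformly at random. The product
$$\prod_{i=1}^k2^{|X_i|}\,\mathbf 1[X_i\subseteq A_i]$$
has expectation one, as is seen by averaging over $A_1$, then $A_2$, and so on. On the pairs to be counted it exceeds $2^{k\ell}=Q^k$. By Markov's inequality, each word occurs in at most $2^{Qk}Q^{-k}$ of them. Summing over the words gives at most $2^{Qk}$ pairs, which completes Step 1.

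*Step 2: counting atoms.* Suppose that $D$ is a sum of atoms. Each atom vanishes where $\nu=1$. By Step 1 and Lemma 19(ii), it is positive on at most $8\cdot2^{Qk}(3\ell)^k$ good pairs. There are $|\mathcal Z|2^{(Q-1)k}$ good pairs, and $D$ is positive on all of them. So the number of atoms is at least
$$r_0=|\mathcal Z|/\big(8(6\ell)^k\big).$$
By Lemma 19(i), the same bound holds after adding a sufficiently small positive constant to every entry of $D$. There are finitely many sets $\mathcal Z$, so we may take this constant to be $3(Qk)^2\eta$ with $\eta=\eta(k,\ell)>0$.

*Step 3: passing to the region.* For each $A$, put $B=\{(i,j):j\notin A_i\}$ and
$$\psi_A(Y)=1-2\sum_{h\in B}Y_{hh}+\sum_{h,h'\in B}Y_{hh'}.$$
For binary $\chi$ we have $\psi_A(\chi\chi^\top)=(1-\sum_{h\in B}\chi_h)^2\ge0$. By (i), the affine function $a\mapsto\psi_A(Y(a))+3(Qk)^2\eta$ is nonnegative on $W$. Since $a^\top v=1$ on $W$, it equals $a^\top x^A$ there for some point $x^A$, and $x^A\in\mathcal X_{\rm Yes}$.

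By (ii), choose $a^\zeta\in W$ with $Y(a^\zeta)=\chi(\zeta)\chi(\zeta)^\top$. The function $x\mapsto(a^\zeta)^\top x$ is nonnegative on $\mathcal X_{\rm Yes}$, and
$$(a^\zeta)^\top x^A=D_{\zeta,A}+3(Qk)^2\eta.$$
Lemma 18(ii) and Step 2 show that the size $r$ of $\mathcal X_{\rm Yes}$ satisfies $r+1\ge r_0$. The region contains $0$ and $v$ but not $-v$, so it is not an affine space and $r\ge1$. Hence $r\ge r_0/2$. Finally, $\mathcal X_{\rm No}=-\mathcal X_{\rm Yes}$ has the same size. ∎

### A.3 Polyhedral Robustness Sets

*Proof of Lemma 10.* Linear programming duality gives
$$g(a)=\max\{a^\top G\lambda:E\lambda=f,\ \lambda\ge0\}=\min\{f^\top\mu:E^\top\mu\ge G^\top a\}.$$
Let $V$ be the linear span of $F(v)$, with basis $d^1,\dots,d^{p'}$. For a small $\delta>0$ chosen below, consider the system
$$
\begin{aligned}
&E\lambda=f,\quad\lambda\ge0,\quad w=G\lambda,&&(3)\\
&u=E^\top\mu-G^\top a\ge0,\quad f^\top\mu=t,&&(4)\\
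&E^\top\mu^{i,\pm}\ge G^\top(a\pm\delta d^i),\quad f^\top\mu^{i,\pm}\le t\pm\delta w^\top d^i\quad(i\in[p']),&&(5)\\
&0\le\xi\le\mathbf 1,\quad\delta\xi\le\lambda,\quad\delta(\mathbf 1-\xi)\le u.&&(6)
\end{aligned}
$$
It has $O(ps)$ variables and inequalities.

*Admissible solutions are binary.* Let $t=g(a)$ with $a\in F(v)$, and let $w^*\in\mathcal S$ satisfy $a^\top w^*=t$. By (5) and weak duality,
$$t\pm\delta(w^*)^\top d^i\le g(a\pm\delta d^i)\le t\pm\delta w^\top d^i.$$
Using both signs shows that $w$ and $w^*$ agree as linear functions on $V$. Since $a\in V$, we get $a^\top w=t$. Then (3) and (4) give $\lambda^\top u=f^\top\mu-a^\top w=0$. For each $j$, either $\lambda_j=0$ and (6) forces $\xi_j=0$, or $u_j=0$ and (6) forces $\xi_j=1$.

*At least $M$ vectors occur.* Take a minimal family of scenarios $w^1,\dots,w^M$, and put $F_l=\{a\in F(v):g(a)\le a^\top w^l\}$. By minimality, no two scenarios agree on $V$, and each is strictly better than all the others at some point of $F(v)$. So the convex set $F_l$ has the same dimension as $F(v)$.

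Choose $a^l$ in the relative interior of $F_l$. The affine hull of $F(v)$ misses the origin, and $g$ is positively homogeneous. Hence $g(a)=a^\top w^l$ on a neighbourhood of $a^l$ in $V$. It follows that every maximizer of $(a^l)^\top w$ over $\mathcal S$ agrees with $w^l$ on $V$.

A linear program with a finite optimum has a strictly complementary optimal pair (Goldman and Tucker, 1956). Thus at $a^l$ there are optimal $\lambda^l$ and $\mu^l$, with dual slack $u^l$, such that exactly one of $\lambda^l_j$ and $u^l_j$ is positive for each $j$. Let $\xi^l$ be the indicator of the support of $\lambda^l$.

For sufficiently small $\delta$, (6) holds for every $l$, and all points $a^l\pm\delta d^i$ lie in the neighbourhoods above. Optimal dual solutions at these points then satisfy (5). So each $\xi^l$ occurs in an admissible solution.

If $\xi^l=\xi^{l'}$, then $\lambda^{l'}$ is complementary to $u^l$. Hence $G\lambda^{l'}$ is a maximizer at both $a^l$ and $a^{l'}$. It agrees on $V$ with both $w^l$ and $w^{l'}$, so $l=l'$. ∎

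We will use two standard facts.

*Circuits.* For binary $\alpha$ and $\alpha'$, the inequalities
$$\max\{0,\alpha+\alpha'-1\}\le\pi\le\min\{\alpha,\alpha'\}\tag{7}$$
force $\pi=\alpha\alpha'$, and negation is affine. So a Boolean circuit with binary inputs can be evaluated by a linear system proportional to its size.

*Hashing.* Let $2^m\le M$, and choose an affine map $H:\mathbb F_2^s\to\mathbb F_2^m$ uniformly at random. Each fixed target lies in $\{H(\xi^1),\dots,H(\xi^M)\}$ with probability at least $1/2$. Indeed, the number $Z$ of hits has mean $\bar Z=M/2^m\ge1$. Pairwise independence gives $\mathbb E Z^2\le\bar Z+\bar Z^2$, and Cauchy–Schwarz gives $\Pr[Z>0]\ge\bar Z/(1+\bar Z)\ge1/2$.

*Proof of Theorem 11.* Choose $\ell$ with $\log_2(6\ell)\le\epsilon\ell$. Put $c=2^{-\ell-5}$ and $k=\lfloor(\log_2M)/\ell\rfloor$. If $k=0$, the claimed bound is below one and holds for every transcript from Lemma 7. Assume $k\ge1$. Lemma 10 gives $M\le2^s$, so $k\ell\le s$.

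Identify $\mathbb F_2^{k\ell}$ with $[Q]^k$. By the hashing fact, some $H$ maps $\xi^1,\dots,\xi^M$ onto a set $\mathcal Z$ with
$$|\mathcal Z|\ge2^{k\ell-1}\ge M/2^{\ell+1}.$$
Extend system (3)–(6) by a circuit that computes $\zeta=H(\xi)$ and $Y=\chi(\zeta)\chi(\zeta)^\top$. It has $O(k\ell s+Qk\ell+Q^2k^2)=O_\ell(s^2)$ gates.

Apply (2), with $R$ large enough to include the $M$ constructed solutions. This uses $O_\ell(s^2)$ spare features and points, and both conditions of Lemma 8 hold. Since $(6\ell)^k\le2^{\epsilon k\ell}\le M^\epsilon$, both regions have size at least $cM^{1-\epsilon}$. ∎

*Proof of Theorem 12.* Choose $H:\mathbb F_2^s\to\mathbb F_2^m$ at random. Extend (3)–(6) by a circuit whose output $o$ is the value of the formula at $H(\xi)$, and apply (2). Choose $x$ so that its inner product with the extended weight vector equals $1-2o$ on $W$. If the formula is unsatisfiable, then $o=0$ on $W$ and $x\in\mathcal X_{\rm Yes}$. Otherwise a fixed satisfying assignment is hit with probability at least $1/2$, and then $x\notin\mathcal X_{\rm Yes}$.

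It remains to choose the constants without knowing the scenarios. Feasible rational linear programs have solutions of polynomial bit length, and optimal ones when the optimum is finite. The vertices of their bounded projections also have polynomial bit length (Schrijver, 1986, Chapter 10).

By duality, $F(v)$ is a projection of a rational polyhedron of polynomial description length. A basis of $V$ can therefore be computed by linear programming. For the analysis, take each $w^l$ to be a vertex of $\mathcal S$. This is possible because every maximizer at $a^l$ agrees with $w^l$ on $V$. Then $F_l$ also has a description of polynomial length. Take $a^l$ to be the barycentre of $\dim F(v)+1$ affinely independent vertices of $F_l$.

For these points, the largest $\delta\le1$ allowed by (5), and by (6) with $\xi=\xi^l$, are positive optimal values of linear programs of polynomial length. So $\delta=2^{-B}$ works for a fixed polynomial $B$ in the input length. The constructed solutions can then be chosen with polynomial bit length. Hence $R=2^{B'}$ works for another fixed polynomial $B'$. The same bounds give valid choices of $\theta$ and $L$. ∎

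### A.4 Curved Robustness Sets

*Proof of Theorem 13.* The restriction of $g$ to $F(v)$ is semialgebraic. By cell decomposition (van den Dries, 1998, Chapter 7), there are finitely many connected, relatively open subsets of the affine hull of $F(v)$, whose union is dense in $F(v)$, and on each of which $g$ is $C^2$.

Suppose that the Hessian vanishes on all of them. Then $g$ is affine on each, and a maximizer $w\in\mathcal S$ at one point of such a set is a maximizer throughout it. By continuity $M(v)<\infty$, a contradiction. Since $g$ is convex, there are therefore $a^0$ and $u$ such that, for small $|\sigma|$,
$$a^0+\sigma u\in F(v),\qquad g(a^0+\sigma u)=\gamma_0+\gamma_1\sigma+\gamma_2\sigma^2+o(\sigma^2),\qquad\gamma_2>0.$$

Take $\ell=7$, $m=Qk$, and $\eta'=\eta(k,7)/4$. We use geometric weights, following Pardalos and Vavasis (1991) and Matsui (1996). Let $Y$ be a symmetric $m\times m$ matrix with diagonal $\xi\in[0,1]^m$. For $i\ne j$, impose (7) on $(\xi_i,\xi_j,Y_{ij})$. Put
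$$\sigma=\sum_i9^i\xi_i,\qquad\tau=\sum_{i,j}9^{i+j}Y_{ij},\qquad\Delta_i=\min\{\xi_i,1-\xi_i\}.$$
Both $Y_{ij}$ and $\xi_i\xi_j$ lie in the interval in (7), whose length is at most $\Delta_i$. Also $\xi_i(1-\xi_i)\ge\Delta_i/2$. Hence
$$\tau-\sigma^2=\sum_i9^{2i}\xi_i(1-\xi_i)+2\sum_{j<i}9^{i+j}(Y_{ij}-\xi_i\xi_j)\ge\sum_i9^{2i}\Delta_i\Big(\frac12-\frac28\Big)\ge\sum_i\Delta_i.\tag{8}$$

Choose $\delta>0$ so small that, for all $0\le\sigma\le9^{m+1}$, we have $a^0+\delta\sigma u\in F(v)$ and
$$|g(a^0+\delta\sigma u)-\gamma_0-\gamma_1\delta\sigma-\gamma_2\delta^2\sigma^2|\le\gamma_2\delta^2\eta'.$$
Add the linear constraints
$$a=a^0+\delta\sigma u,\qquad t\ge\gamma_0+\gamma_1\delta\sigma+\gamma_2\delta^2(\tau-\eta').$$

Every binary $\xi$ with $Y=\xi\xi^\top$ has $\tau=\sigma^2$ and so gives an admissible solution. Conversely, every admissible solution has $\tau-\sigma^2\le2\eta'$. By (8), $\sum_i\Delta_i\le2\eta'$. If $\bar\xi$ is a nearest binary vector, each entry of $Y-\bar\xi\bar\xi^\top$ has absolute value at most $2\sum_i\Delta_i\le\eta$.

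Apply (2) with large $R$, and then Lemma 8 with $\mathcal Z=[128]^k$. The size is at least $(128/42)^k/16\ge3^k/16$. ∎

### A.5 Standard Norms

*Proof of Theorem 15.* The final statement follows from Example 5. For the hard pairs, we use the device of Mangasarian and Shiau (1986) and Bodlaender et al. (1990) that a norm can single out the vertices of a cube. We add an apex, which is always a consistent classifier. Define an affine map $\phi:[0,1]^m\to F(v)$ and constants as follows.

| $N_1$ | $p$ | $v$ | $\phi(\xi)$ | $\gamma$ | $z$ |
|---|---|---|---|---|---|
| $\ell_1$ | $m+2$ | $e^1$ | $(1,1,2\xi-\mathbf 1)$ | $\rho p^{1-1/q}$ | $\rho e^1+(\gamma-\rho)e^2$ |
| $\ell_\infty$ | $2m+1$ | $\mathbf 1$ | $(0,\xi,\mathbf 1-\xi)/m$ | $\rho m^{-1/q}$ | $\gamma\mathbf 1+(\rho-\gamma)e^1$ |

For even $p$ in the second row, fix one further weight to zero. The dual exponent of $q$ is finite in the first row, and it lies strictly between $1$ and $\infty$ in the second. In both cases $g(\phi(\xi))\le\gamma$, with equality exactly when $\xi$ is binary. Moreover $e^1\in F(v)$, $g(e^1)=(e^1)^\top z=\rho$, and $\phi(\xi)^\top z=\gamma$.

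For a nonempty polytope $K\subseteq[0,1]^m$, let
$$P=\{(1-\lambda)e^1+\lambda\phi(\xi):0\le\lambda\le1,\ \xi\in K\}.$$
On $P$, both $\lambda$ and $\lambda\xi$ are affine functions of $a$. Homogenizing the inequalities of $K$ describes $P$ with $O(p)$ further inequalities. For $a\in P$, convexity gives
$$g(a)\le(1-\lambda)\rho+\lambda g(\phi(\xi))\le(1-\lambda)\rho+\lambda\gamma=a^\top z.$$
Equality with $\lambda>0$ forces $\xi$ to be binary. The set $W$ of Lemma 7 therefore satisfies
$$W_0\subseteq W\subseteq\operatorname{conv}W_0,\qquad W_0=\{e^1\}\cup\phi\big(K\cap\{0,1\}^m\big).\tag{9}$$

(i) Let $\ell=7$ and $k=\lfloor\sqrt m/128\rfloor$. Regard $(Qk)^2$ coordinates of $\xi$ as a matrix, and let $K$ impose (7) between each off-diagonal entry and the two corresponding diagonal entries. The binary solutions give exactly the matrices $\chi\chi^\top$. Let $Y(a)$ consist of these coordinates of $\lambda\xi$, so that $Y(e^1)=0\in\mathrm{COR}$. By (9) and Lemma 8, the size is at least $3^k/16=2^{\Omega(\sqrt p)}$.

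(ii) Given a formula with three literals per clause, let $K$ require the literals of each clause to sum to at least one. This polytope contains $\frac12\mathbf 1$, and its binary points are the satisfying assignments. If $q=q_1/q_2$, add unused variables until $p$ (first row) or $m$ (second row) is a $q_1$-th power. Then $\gamma$ is rational. With $L=\rho p+1$, the transcript can be computed in polynomial time.

Choose $x$ with $a^\top x=1-2\lambda$ on $P$. By (9), $x\in\mathcal X_{\rm Yes}$ exactly when the formula is unsatisfiable. The same holds for $-x\in\mathcal X_{\rm No}$. ∎

*Proof of Theorem 16.* Use the transcript from part (ii) above with $N_1=\ell_1$, in which $z$ is the RCF of a *'No'* point. If the formula is unsatisfiable, then (9) gives $\mathcal U=\{(e^1,0)\}$ and $d^*=\rho$. Otherwise $W$ contains a point $\phi(\xi)$ with binary $\xi$, and $d^*=\gamma=\rho p^{1-1/q}$. ∎

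*Proof of Theorem 17.* Here $g(a)$ is $\rho$ times the sum of the $\Gamma$ largest values $|a_i|$. If $v_i\ne0$, then $a_i=\operatorname{sgn}v_i$ throughout $F(v)$, and this coordinate has the largest possible absolute value. Hence $M(v)\le2^{\Gamma-1}\binom{p-1}{\Gamma-1}$. Since $s_1,s_2=O(p)$, Theorem 4 gives the upper bound.

For the lower bound, fix $\ell$ with $\log_2(6\ell)\le\epsilon\ell/(\Gamma-1)$, and let $p$ be large. Let $j$ be the largest integer with $(\Gamma-1)Q^j\le p/2$, and put $k=(\Gamma-1)j$. Then $Q^k=\Theta(p^{\Gamma-1})$.

Take $v=e^1$ and $z=\Gamma\rho e^1$. Among the coordinates other than the first, choose $\Gamma-1$ disjoint blocks, each indexed by $[Q]^j$. Require each block to be nonnegative with sum one. When all blocks are unit vectors, their indices form a word $\zeta\in[Q]^k$, and $\chi(\zeta)$ is a linear function of the blocks.

Reserve $(Qk)^2=O(\log^2p)$ further coordinates for $Y/2$, and restrict them to $[0,1/2]$. Apply (7) to the entries of that linear function, so that $Y=\chi(\zeta)\chi(\zeta)^\top$ whenever the blocks are unit vectors. Set all remaining coordinates, other than the first, to zero. This uses $O(p)$ inequalities.

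The equation $g(a)=a^\top z=\Gamma\rho$ holds exactly when at least $\Gamma$ coordinates have absolute value one. This happens exactly when every block is a unit vector. Lemmas 7 and 8, with $\mathcal Z=[Q]^k$, give size at least
$$\frac{Q^k}{16(6\ell)^k}\ge\frac1{16}\,(Q^k)^{1-\epsilon/(\Gamma-1)}=\Omega(p^{\Gamma-1-\epsilon}).\qquad∎$$
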